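# When Do Context Samples Identify Latent Dynamics? Conserved Quantities Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot latent dynamics models such as Meta-iLaD infer an environment variable $c$ from context trajectories and use it to drive a deterministic transition $z_{t+1}=\mathcal F(z_t;c)$. We ask which systems need contexts, and which contexts help. We consider Lipschitz, invertible dynamics in which a trajectory determines its environment with one frame to spare. We prove that such a model is identifiable, up to a change of coordinates, if and only if every conserved quantity that agrees on contexts and query is a function of $c$ alone. This holds for any number of shots, including zero, any dependence among the initial states, and fitted environment variables of any dimension. When identifiability fails, one spare latent dimension suffices to match the data exactly at every horizon while forecasting incorrectly across any two levels of such a quantity. For example, a damped oscillator with unknown rest position needs no context, whereas its frictionless counterpart does.

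## 1. Introduction

A locally stationary latent dynamics model generates observations $x_t=g(z_t)+\epsilon_t$ from states $z_{t+1}=\mathcal F(z_t;c)$, with the environment $c$ fixed along a trajectory. MoNODE (Auzina et al., 2023) learns such a model from isolated trajectories. Meta-iLaD (Ye et al., 2026) pairs each query trajectory with context trajectories from the same environment, and attributes its identifiability to this pairing. We ask exactly when the pairing carries information.

**What a context supplies:** Ye et al. assume that a noiseless trajectory determines $(z_0,c)$. Isolated trajectories then show which orbits occur and how often. They do not directly show which orbits belong to the same environment. That grouping is needed whenever an environment inferred from one trajectory is rolled out from a new initial state.

**Unknown environment dimension:** The dimension $d$ of $c$ is usually unknown, and Corollary 1 of Ye et al. allows a fitted dimension $\hat d\ge d$. When $\hat d>d$, many fitted environments explain the same trajectory. The usual argument, which inverts both models and compares them, is no longer available.

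**Contribution:**

- **An exact criterion.** For every design of initial states, identifiability is equivalent to the absence of a nontrivial conserved quantity shared by contexts and query (Theorem 1). No genericity, exponential family or sufficient variability assumption is used.
- **The identified forecasts.** The level sets of these quantities delimit the states to which an inferred environment can be transferred. One spare dimension makes every other transfer fail (Theorem 2).
- **A method for non-injective fits.** Integrating along the fibres of an incorrect fitted model produces Lipschitz conserved quantities of the true system.

## 2. Related Works

### 2.1 Identifiable Latent Dynamics Models

Auxiliary-variable methods identify latent components through sufficiently variable conditional laws (Khemakhem et al., 2020; W. Yao et al., 2022; Hızlı et al., 2025). Ye et al. (2026) take the context set as the auxiliary variable.

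Paired views identify shared content up to an invertible map (von Kügelgen et al., 2021), and D. Yao et al. (2024) apply this to trajectories with shared parameters. Simon et al. (2024) identify static factors of unknown dimension from single sequences, when those factors are readable from one frame and the other factors move randomly. Baumgartner et al. (2026) disentangle parameters of deterministic systems using bijective trajectory decoders and sparsity.

**Position of this work.** These works give sufficient conditions for recovery. We give a necessary and sufficient condition for deterministic dynamics, covering isolated and paired trajectories together and allowing non-injective fits. We do not address componentwise disentanglement.

### 2.2 Non-Identifiable Dynamics and Mixtures

Shumaylov et al. (2025) show that an analytic first integral prevents recovery of a vector field from one trajectory, because that trajectory stays in one level set. Gupta et al. (2016) recover finite mixtures of Markov chains from three consecutive states. Spaeh and Tsourakakis (2023) treat disconnected chains, whose components must be reassembled. This is the closest analogue of our grouping problem.

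Transfer to a new initial state is also a counterfactual query. Scalar monotone mechanisms identify such queries (Matzkin, 2003), while input-dependent rotations of multivariate noise defeat them (Nasr-Esfahany and Kiciman, 2023).

**Position of this work.** Our data cover every state in every environment, so the obstruction is not a lack of coverage. We handle conserved quantities that depend on the environment, as energy does, and prove that no other obstruction exists.

## 3. Identifiable Latent Dynamics from Episodes

### 3.1 Construction of Episodes

Let $C\subset\mathbb R^d$, $d\ge1$, be a product of open intervals, possibly unbounded. We call a map on $\mathbb R^m\times C$ *Lipschitz* if it is Lipschitz on $\mathbb R^m\times K$ for every compact $K\subset C$. A *model* with $k\ge0$ shots consists of:

1. a bi-Lipschitz embedding $g:\mathbb R^m\to\mathbb R^n$;
2. orientation-preserving homeomorphisms $\mathcal F_c$ of $\mathbb R^m$, with $\mathcal F_c(z)$ and $\mathcal F_c^{-1}(z)$ Lipschitz in $(z,c)$;
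3. a positive, locally Lipschitz probability density $p$ on $C$;
4. a *design* $\rho$, which is a law of initial states $(z^0,\dots,z^k)$ whose $z^0$-marginal has full support.

Time-one maps of Lipschitz neural ODEs satisfy item 2. An *episode* draws $c\sim p$ and, independently, $(z^0,\dots,z^k)\sim\rho$. It reveals
$$
x_t^j=g\big(\mathcal F_c^{\,t}(z^j)\big)+\epsilon_t^j,\qquad 0\le t\le T,\quad 0\le j\le k .
$$
Index $0$ is the query and the others are contexts. The noises are i.i.d. and independent of the latent variables. Their law is known, with a characteristic function that is nonzero almost everywhere.

Throughout, the true model satisfies the following.

**Assumption 1 (injectivity with a spare frame):** *The map*
$$
O(z,c)=\big(z,\mathcal F_c(z),\dots,\mathcal F_c^{\,T-1}(z)\big)
$$
*is bi-Lipschitz on all of $\mathbb R^m\times C$.*

This is a quantitative form of the injectivity assumed by Ye et al., with the last frame omitted. It forces $T\ge2$, and it lets us extend $\mathcal F$ and $O$ continuously to $c\in\bar C$.

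### 3.2 Identifiability Theory

#### 3.2.1 Identifiability of the Environment Variable and Dynamics

**Definition 1:** *A **competitor** is a model $(\hat g,\hat{\mathcal F},\hat p,\hat\rho)$, of any dimensions $\hat m,\hat d$, with the true episode law. It need not satisfy Assumption 1. It is **faithful** if*
$$
\hat g=g\circ h,\qquad \hat{\mathcal F}_{\hat c}=h^{-1}\circ\mathcal F_{\kappa(\hat c)}\circ h
$$
*for a bi-Lipschitz bijection $h$ and a locally Lipschitz map $\kappa:\hat C\to\bar C$ that pushes $\hat p$ to $p$. The true model is **identifiable** if every competitor is faithful.*

In a faithful competitor, surplus latent dimensions have no effect beyond $\kappa(\hat c)$. The ambiguities $h$ and $\kappa$ persist under every design and horizon, so removing them requires further assumptions.

**Definition 2:** *An **episode invariant** is a Lipschitz function $H:\mathbb R^m\times C\to\mathbb R$ such that*
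$$
H(\mathcal F_c(z),c)=H(z,c),\qquad H(z^0,c)=\dots=H(z^k,c)
$$
*for all $z$, all $c$ and all $(z^0,\dots,z^k)\in\operatorname{supp}\rho$. It is **trivial** if it depends only on $c$.*

For $k=0$ these are simply the Lipschitz conserved quantities.

**Theorem 1:** *The true model is identifiable if and only if every episode invariant is trivial. If it is not identifiable, it has an unfaithful competitor with $\hat d=d+1$.*

**Corollary 1 (systems that need no context):** *Suppose that, for a dense set of $c$, either $\mathcal F_c$ has a dense orbit or some countable set meets the closure of every orbit of $\mathcal F_c$. Then the model is identifiable with $k=0$.*

The second condition holds when every orbit converges to one of countably many periodic orbits. For such systems, isolated trajectories already determine the law of every few-shot experiment.

**Corollary 2 (choice of context):** *One context whose initial state is independent of the query's always suffices, even if that state is fixed. Contexts taken from preceding windows of the query trajectory never make a non-identifiable model identifiable.*

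The first statement is the familiar effect of paired views. The second concerns the protocol that Ye et al. propose for unknown environments.

#### 3.2.2 Identifiability of Forecasts

Every trajectory of a competitor is a true trajectory, but the corresponding true environment may depend on the initial state.

**Lemma 1:** *After a bi-Lipschitz change of state coordinates, any competitor has $\hat g=g$ and $\hat\rho=\rho$. There is then a unique Lipschitz map $\gamma:\mathbb R^m\times\hat C\to\bar C$ such that:*

- *(a) $\hat{\mathcal F}_{\hat c}(z)=\mathcal F_{\gamma(z,\hat c)}(z)$ and $\gamma(\hat{\mathcal F}_{\hat c}(z),\hat c)=\gamma(z,\hat c)$;*
- *(b) $\gamma(z,\cdot)$ pushes $\hat p$ to $p$ for every $z$;*
- *(c) $\gamma(z^0,\cdot)=\dots=\gamma(z^k,\cdot)$ on $\operatorname{supp}\rho$.*

*Moreover $\hat d\ge d$, and the competitor is faithful exactly when $\gamma$ does not depend on $z$.*

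Suppose $\hat c$ reproduces the true trajectory from $z$ in environment $c$, that is, $\gamma(z,\hat c)=c$. Its forecast from a new state $z'$ is correct exactly when $\gamma(z',\hat c)=c$.

Write $z\sim_c z'$ if $H(z,c)=H(z',c)$ for every episode invariant $H$. Call $\hat c$ *regular at $z$* if $\gamma(z,\cdot)$ is differentiable at $\hat c$ with rank $d$.

**Theorem 2:**

*(i) For every competitor, every $z$, and almost every $\hat c$ that is regular at $z$, the forecast is correct from all $z'\sim_c z$, where $c=\gamma(z,\hat c)$. If $\hat{\mathcal F}$ is $C^\infty$ outside a closed null set, then for almost every $z$, almost every $\hat c$ is regular.*

*(ii) There is one model with $\hat d=d+1$, $\hat g=g$ and $\hat\rho=\rho$ that is a competitor at every horizon and has the following property. Whenever $z\not\sim_c z'$, the environments reproducing the trajectory of $(z,c)$ form a curve, and only finitely many of them forecast correctly from $z'$.*

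The smoothness condition in (i) covers smooth and piecewise linear transition networks. Theorem 1 does not need it. All proofs are in Appendix A.

## 4. Examples & Results

### 4.1 An Oscillator with Unknown Rest Position

Consider
$$
\ddot q=-(q-c)-\alpha\dot q,\qquad z=(q,\dot q),\qquad c\sim\mathrm{Unif}(-1,1),
$$
with fixed $\alpha\ge0$. Then $\mathcal F_c(z)=ce_1+e^A(z-ce_1)$, where $A=\begin{pmatrix}0&1\\-1&-\alpha\end{pmatrix}$. Since $I-e^A$ is invertible, Assumption 1 holds with $T=2$.

**With friction:** If $\alpha>0$, every orbit tends to $ce_1$. By Corollary 1, isolated three-frame clips identify the model against competitors of every dimension.

**Without friction:** If $\alpha=0$, the amplitude $|z-ce_1|$ is conserved, and isolated trajectories of any length are insufficient. For an explicit competitor, draw $(a,s)$ uniformly from $(-1,1)^2$. Let $\gamma(z,a,s)$ be the solution $c\in(-1,1)$ of
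$$
a=c+\tfrac s4(1-c^2)\min\{|z-ce_1|,1\},
$$
and use $\ddot q=-(q-\gamma)$. The computation in Appendix A.4 shows that this ODE has exactly the true trajectory law. Yet its environment $(0,s)$, for $s\ne0$, rests at $0$ and performs large oscillations about $(2-\sqrt{4+s^2})/s\approx-s/4$.

**Two designs:** A context started at $(q,-\dot q)$ has the query's amplitude and does not restore identifiability. A context started at $(q+1,\dot q)$ does. Indeed, orbits are dense in circles, so an invariant is a function of $c$ and the amplitude $r$. This design equates its values at $r$ and $r'$ whenever $|r-r'|\le1\le r+r'$, which makes it trivial.

### 4.2 Role of the Hypotheses

**Non-injective fits matter:** Suppose $\hat d=d=1$ and a competitor's trajectories determine $\hat c$. Then $\gamma(z,\cdot)$ is strictly monotone, in a direction independent of $z$ by continuity. Lemma 1(b) determines it uniquely, so the competitor is faithful. This is the standard quantile argument (Matzkin, 2003). The frictionless oscillator is therefore identifiable among injective scalar models, and one spare dimension destroys this.

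**Matching the set of trajectories is not enough:** The system $\dot z=c-z$, with $z,c\in\mathbb R$, has no nontrivial conserved quantity. Let $\Pi_{a,s}$ be the projection onto $[a,a+s]$, for $a\in\mathbb R$ and $0<s<1$. The family $\dot z=\Pi_{a,s}(z)-z$ generates exactly the same set of trajectories, although none of its members is a true environment. The proof of Theorem 1 must therefore use the probabilities of trajectories.

## 5. Conclusion and Discussions

For the systems studied here, contexts are needed exactly when there is a nontrivial conserved quantity. They suffice exactly when each such quantity can differ between a context and its query.

**Limitations:** The results concern exact laws and give no sample complexity. Assumption 1 excludes equilibria shared by all environments, such as that of the double pendulum. The competitor in Theorem 2(ii) is a discrete-time model in general. It is an ODE when the true model is an ODE and the invariants used are also conserved between frames.

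## References

- Auzina, Yıldız, Magliacane, Bethge, Gavves. Modulated neural ODEs. NeurIPS, 2023.
- Baumgartner, Lei, Watson, Posner. Disentangling dynamical systems: causal representation learning meets local sparse attention. arXiv:2603.14483, 2026.
- Dacorogna. *Direct Methods in the Calculus of Variations*, 2nd ed. Springer, 2008.
- Federer. *Geometric Measure Theory*. Springer, 1969.
- Fonseca, Gangbo. *Degree Theory in Analysis and Applications*. Oxford, 1995.
- Gupta, Kumar, Vassilvitskii. On mixtures of Markov chains. NeurIPS, 2016.
- Hızlı et al. Identifying latent state transitions in non-linear dynamical systems. ICLR, 2025.
- Kaufman. A singular map of a cube onto a square. *J. Differential Geom.* 14, 1979.
- Khemakhem, Kingma, Monti, Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. AISTATS, 2020.
- Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica* 71, 2003.
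- Nasr-Esfahany, Kiciman. Counterfactual (non-)identifiability of learned structural causal models. Preprint, 2023.
- Shumaylov, Zaika, Scholl, Kutyniok, Horesh, Schönlieb. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860, 2025.
- Simon, Frossard, De Vleeschouwer. Sequential representation learning via static-dynamic conditional disentanglement. arXiv:2408.05599, 2024.
- Spaeh, Tsourakakis. Learning mixtures of Markov chains with quality guarantees. arXiv:2302.04680, 2023.
- von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.
- D. Yao, Muller, Locatello. Marrying causal representation learning with dynamical systems for science. NeurIPS, 2024.
- W. Yao, Chen, Zhang. Temporally disentangled representation learning. NeurIPS, 2022.
- Ye, Piya, Jiang, Wang. Meta-iLaD: identifiable latent dynamics via meta-learning of dynamics environments. ICML, 2026. arXiv:2610.27180.

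## Appendix A. Proof of Identifiability Theory

Besides Rademacher's theorem and the bi-Lipschitz change of variables formula, we use three classical facts.

**(F1) Weak continuity of minors** (Dacorogna, 2008, Ch. 8). If $u_i\to u$ uniformly with bounded Lipschitz constants, every minor of $Du_i$ converges weak-* in $L^\infty$ to the corresponding minor of $Du$. By mollification, Lipschitz maps therefore satisfy $d(u^*\omega)=u^*d\omega$ in distributions, for smooth forms $\omega$. In equal dimensions they also satisfy the Piola identity $\sum_j\partial_j(\operatorname{cof}Du)_{ij}=0$.

**(F2) Degree formula** (Fonseca and Gangbo, 1995). Let $u:\bar B\to\mathbb R^r$ be Lipschitz on a ball of $\mathbb R^r$, and let $U$ be a connected open set disjoint from $u(\partial B)$. Then $\int_B\varphi(u)\det Du=\deg(u,B,U)\int\varphi$ for $\varphi\in C_c(U)$.

**(F3) Sard's theorem** (Federer, 1969, 3.4.3). A $C^\infty$ map sends the set where its rank is less than $d$ to a set of zero $d$-dimensional Hausdorff measure.

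### A.1 Proof of Lemma 1

Dividing characteristic functions by that of the noise shows that the noiseless episodes have the same law. The support of the first query frame is both $g(\mathbb R^m)$ and $\hat g(\mathbb R^{\hat m})$, since these sets are closed. Thus $h=g^{-1}\circ\hat g$ is a bi-Lipschitz bijection and $\hat m=m$. Conjugate the competitor by $h$. The latent episodes now have the same law, and $\hat\rho=\rho$.

In each model, the law of the query given $z^0=z$ is weakly continuous in $z$. The two laws agree almost surely, hence for every $z$ by full support.

The set $\{(\mathcal F_c^t(z))_{t\le T}:c\in\bar C\}$ is closed by Assumption 1. The values $\hat c$ whose trajectories lie outside it form an open null set, so there are none. Hence there is a unique $\gamma(z,\hat c)\in\bar C$ with
$$
\hat{\mathcal F}_{\hat c}^{\,t}(z)=\mathcal F_{\gamma(z,\hat c)}^{\,t}(z),\qquad 0\le t\le T .
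$$
It is Lipschitz, because it is obtained by applying $O^{-1}$ to frames $0,\dots,T-1$. Applying $O^{-1}$ to frames $1,\dots,T$ gives (a). Equality of the conditional laws gives (b).

The conditional laws of whole episodes likewise agree at every point of $\operatorname{supp}\rho$. In the true model, all trajectories of an episode decode to the same $c$. So (c) holds for almost every $\hat c$, and then for all $\hat c$ by continuity.

If $\hat d<d$, the image of $\gamma(z,\cdot)$ is null, contradicting (b). The characterization of faithfulness follows from the uniqueness of $\gamma$. ∎

### A.2 Conserved Quantities from a Competitor

For $I\subset\{1,\dots,\hat d\}$ with $|I|=d$, put $J_I=\det(\partial\gamma/\partial\hat c_I)$. Set $J_I=0$ where $\gamma(z,\cdot)$ is not differentiable.

**Lemma 2:** *For each $I$ and each $\chi\in C_c^\infty(\hat C)$, there is an episode invariant $H=H_{\chi,I}$ such that, for every $z$ and every $\varphi\in C_c(C)$,*
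$$
\int H(z,c)\varphi(c)\,dc=\int\chi(\hat c)\,J_I(z,\hat c)\,\varphi(\gamma(z,\hat c))\,d\hat c. \tag{1}
$$

Geometrically, $H(z,c)$ is the integral of a fixed differential form over all fitted environments that explain the trajectory of $(z,c)$.

**Proof:** Write $J=J_I$ and
$$
\Gamma(z,\hat c)=(z,\gamma(z,\hat c)),\quad \Phi(z,c)=(\mathcal F_c(z),c),\quad \hat\Phi(z,\hat c)=(\hat{\mathcal F}_{\hat c}(z),\hat c).
$$
Let $\hat K\subset\hat C$ be a compact box containing $\operatorname{supp}\chi$ in its interior. Below, $M$ denotes constants depending only on $\chi$, $\hat K$ and the competitor.

*Step 1: definition.* The density $\hat p$ is bounded below on $\hat K$. Lemma 1(b) therefore gives, for Borel $\varphi$,
$$
\int_{\mathbb R^m\times\hat K}|\varphi\circ\Gamma|\,dz\,d\hat c\le M\int|\varphi(z,c)|\,p(c)\,dz\,dc. \tag{2}
$$
Hence the pushforward of $\chi J\,dz\,d\hat c$ under $\Gamma$ has a density $H$, with $|H|\le Mp$.

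*Step 2: regularity.* Write $\hat c=(a,w)$ with $a=\hat c_I$. For fixed $w$, the map $\Gamma_w(z,a)=\Gamma(z,a,w)$ acts between spaces of dimension $m+d$, and $\det D\Gamma_w=J$. For $\varphi\in C_c^\infty(\mathbb R^m\times C)$, Cramer's rule gives
$$
J\,(\partial_i\varphi)\circ\Gamma_w=\sum_j(\operatorname{cof}D\Gamma_w)_{ij}\,\partial_j(\varphi\circ\Gamma_w).
$$
Test the Piola identity against the compactly supported Lipschitz function $\chi\cdot(\varphi\circ\Gamma_w)$, then integrate over $w$. This gives
$$
\int H\,\partial_i\varphi=-\int(\varphi\circ\Gamma)\sum_j(\operatorname{cof}D\Gamma_w)_{ij}\,\partial_j\chi .
$$
The cofactors are bounded on $\mathbb R^m\times\hat K$. By (2), the right side has absolute value at most $M\int|\varphi|p$. Thus every weak derivative of $H$ satisfies $|\partial_iH|\le Mp$. So $H$ has a Lipschitz representative, which we now use.

*Step 3: conservation.* Lemma 1(a) says that $\Gamma\circ\hat\Phi=\Phi\circ\Gamma$. Preimages of null sets are null under $\hat\Phi$, which is locally bi-Lipschitz, and under $\Gamma$, by Lemma 1(b). The chain rule therefore holds almost everywhere. Taking determinants in the variables $(z,a)$ gives
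$$
(J\circ\hat\Phi)\det D\hat\Phi=\big((\det D\Phi)\circ\Gamma\big)\,J .
$$
Both $\Phi$ and $\hat\Phi$ preserve orientation, and $\hat\Phi$ leaves $\chi$ unchanged. Changing variables first by $\hat\Phi$ and then by $\Phi$, we obtain
$$
\begin{aligned}
\int H\varphi&=\int\chi\,(J\circ\hat\Phi)\det D\hat\Phi\;(\varphi\circ\Gamma\circ\hat\Phi)\\
&=\int\chi J\,\big[(\varphi\circ\Phi)\det D\Phi\big]\circ\Gamma\\
&=\int H\,(\varphi\circ\Phi)\det D\Phi=\int(H\circ\Phi^{-1})\,\varphi .
\end{aligned}
$$
By continuity, $H\circ\Phi=H$ everywhere.

*Step 4: contexts.* For fixed $\varphi$, Fubini's theorem gives (1) for almost every $z$. Both sides are continuous in $z$, the right side by (F1). So (1) holds for every $z$. Its right side depends on $z$ only through $\gamma(z,\cdot)$. Lemma 1(c) now gives $H(z^j,\cdot)=H(z^0,\cdot)$ on $\operatorname{supp}\rho$. ∎

### A.3 Proof of Theorem 2(i)

Fix $z$, and let $R$ be the set of points regular at $z$. Let $\nu_c$ be the conditional law of $\hat c$ given $\gamma(z,\hat c)=c$. By (1),
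$$
H_{\chi,I}(z,c)=p(c)\int\frac{\chi\,J_I(z,\cdot)}{\hat p}\,d\nu_c\qquad\text{for almost every }c. \tag{3}
$$

Let $\mathcal V$ be the countable family of rational open balls with closure in $\hat C$. For each $V\in\mathcal V$, choose a countable subset of $C_c^\infty(V)$ that is uniformly dense in $C_c(V)$. For almost every $\hat c\in R$, the value $c=\gamma(z,\hat c)$ has two properties:

1. It lies in $C$, and (3) holds at $c$ for all chosen $\chi$ and all $I$.
2. We have $\nu_c(V\cap R)>0$ whenever $\hat c\in V\in\mathcal V$.

The first follows from Lemma 1(b). The second holds because, for each $V$, disintegration shows that the points of $V\cap R$ violating it have probability zero.

Fix such a $\hat c$ and a ball $V\in\mathcal V$ containing it. At every point of $R$, some $J_I$ is nonzero. Hence some signed measure $(J_I/\hat p)\,\nu_c$ is nonzero on $V$. By (3), some chosen $\chi$ supported in $V$ has $H_{\chi,I}(z,c)\ne0$.

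If $z'\sim_c z$, Lemma 2 gives $H_{\chi,I}(z',c)\ne0$. By (1), the continuous function $H_{\chi,I}(z',\cdot)$ vanishes outside the compact set $\gamma(z',\operatorname{supp}\chi)$. Thus $c\in\gamma(z',V)$. Shrinking $V$ to $\hat c$ gives $\gamma(z',\hat c)=c$.

For the last assertion, use the competitor's original state coordinates $\hat z=h^{-1}(z)$. Since $\hat\Phi$ is a locally bi-Lipschitz homeomorphism, the map $\hat O$ giving frames $0,\dots,T-1$ is smooth on an open set of full measure. The same holds for $\hat O(\hat z,\cdot)$ for almost every $\hat z$.

The maps $\hat O(\hat z,\cdot)$ and $\gamma(z,\cdot)$ are bi-Lipschitz functions of one another. By (F3), the set where the first has rank less than $d$ therefore has a null image under the second. That set is null by Lemma 1(b). The two derivatives have the same kernel wherever both exist, so almost every $\hat c$ is regular. ∎

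### A.4 Proof of Theorem 2(ii)

*Step 1: uniform coordinates.* Fix $c_1^*$ in the first factor of $C$, and set
$$
y=\Theta(c)=\Big(\int_{c_1^*}^{c_1}p(t,c_2,\dots,c_d)\,dt,\ c_2,\dots,c_d\Big).
$$
This is a locally bi-Lipschitz homeomorphism onto an open set $\Omega$ of volume one. It sends $p$ to the uniform law. We use $y$ as the environment coordinate.

*Step 2: separating invariants.* If $H$ is an episode invariant, so is $\eta(y)\arctan H$ for $\eta\in C_c^\infty(\Omega)$. After rescaling and extension by zero, it is bounded by $1$ and is $1$-Lipschitz on $\mathbb R^m\times\mathbb R^d$.

Each such function separates an open set of triples $(z,z',y)$. By the Lindelöf property, there is a sequence $b_1,b_2,\dots$ of them such that $z\not\sim_y z'$ implies $b_j(z,y)\ne b_j(z',y)$ for some $j$. For $|s|<1$, define
$$
b(z,y,s)=\sum_{j\ge1}4^{-j}s^{2j-1}b_j(z,y),\qquad \psi_{z,s}(y)=y+b(z,y,s)\,e_1 .
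$$
The function $b$ is odd and Lipschitz in $s$, is $\frac13$-Lipschitz in $(z,y)$, and is bounded by $\frac13$. So $\psi_{z,s}$ is a bi-Lipschitz bijection of $\mathbb R^d$. It fixes $\Omega^c$ pointwise and hence preserves $\Omega$.

*Step 3: the model.* Draw $(a,s)$ uniformly from $\Omega\times(-1,1)$, and put
$$
\gamma(z,a,s)=\psi_{z,s}^{-1}(a),\qquad \hat{\mathcal F}_{a,s}(z)=\mathcal F_{\gamma(z,a,s)}(z).
$$
In the coordinates $(\Theta^{-1}(a),s)$, the environment has density $p/2$ on $C\times(-1,1)$.

The map $\gamma$ is Lipschitz, with
$$
|\gamma-a|\le\tfrac13,\qquad \operatorname{dist}(\gamma,\Omega^c)\ge\tfrac34\operatorname{dist}(a,\Omega^c).
$$
It therefore stays in a compact subset of $\Omega$ when $a$ does, so $\hat{\mathcal F}$ is Lipschitz.

Let $y=\gamma(z,a,s)$. Since $b$ is conserved, $\gamma(\mathcal F_y^{\pm1}(z),a,s)=y$. It follows that $\hat{\mathcal F}_{a,s}^{\,t}(z)=\mathcal F_y^{\,t}(z)$ for all $t$, and that $\hat{\mathcal F}_{a,s}$ has the Lipschitz inverse $z\mapsto\mathcal F^{-1}_{\gamma(z,a,s)}(z)$. Letting $s$ tend to $0$ gives an isotopy to $\mathcal F_a$, so orientation is preserved.

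*Step 4: the episode law.* On $\operatorname{supp}\rho$ we have $\psi_{z^j,s}=\psi_{z^0,s}$. All trajectories of an episode therefore follow one true environment $y$. Given the initial states, the joint density of $(y,s)$ is
$$
\tfrac12\det D\psi_{z^0,s}(y)=\tfrac12\big(1+\partial_{y_1}b(z^0,y,s)\big).
$$
The second term is odd in $s$ and integrates to zero. So $y$ is uniform on $\Omega$ and independent of the initial states. The episode law is correct at every horizon.

*Step 5: forecasts.* The environments reproducing the trajectory of $(z,y)$ form the curve $s\mapsto(\psi_{z,s}(y),s)$. Such an environment forecasts correctly from $z'$ exactly when
$$
\sum_{j\ge1}4^{-j}s^{2j-1}\big(b_j(z,y)-b_j(z',y)\big)=0 .
$$
If $z\not\sim_y z'$, this is a nonzero power series with radius of convergence at least $2$. It has finitely many roots in $[-1,1]$. ∎

Suppose $\mathcal F$ is the time-one map of a Lipschitz field $f$, and the $b_j$ are conserved by its flow. Then $\gamma$ stays equal to $y$ along the solution of $\dot z=f(z;y)$. By uniqueness of solutions, the competitor is the time-one map of $f(z;\gamma(z,a,s))$.

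### A.5 Proof of Theorem 1

To apply Theorem 2(i) to every competitor, we need enough regular points. Surjectivity alone does not supply them: Kaufman (1979) maps a cube onto a square by a $C^1$ map of rank at most one. Absolute continuity does.

**Lemma 3:** *Let $V\subset\mathbb R^N$ be a ball, and let $u:V\to\mathbb R^d$ be Lipschitz. Suppose preimages of null sets under $u$ are null. Then $Du$ has rank $d$ on a set of positive measure.*

**Proof:** The hypothesis forces $N\ge d$. Let $r$ be the largest rank attained on a set of positive measure, and suppose $r<d$. Since $u$ is not constant, $r\ge1$.

Choose a point of differentiability with rank $r$. Translate so that this point and its image are both $0$. Order the coordinates so that $D_au'(0)$ is invertible, where $(a,w)\in\mathbb R^r\times\mathbb R^{N-r}$ and $u'=(u_1,\dots,u_r)$.

On a small sphere $|a|=\delta$, the map $u'(\cdot,0)$ is homotopic to its linearization through maps avoiding $0$. Hence there is $\eta>0$ such that, for all $|w|\le\eta$:

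- $|u'(a,w)|>\eta$ when $|a|=\delta$;
- $u'(\cdot,w)$ on $B_\delta$ has degree $\pm1$ over $B_\eta\subset\mathbb R^r$.

For $\varphi\in C_c^\infty(B_\eta\times\mathbb R^{d-r})$, define
$$
\lambda_w(\varphi)=\int_{B_\delta}\varphi(u(a,w))\det D_au'(a,w)\,da .
$$
Let $\omega=\varphi\,dy_1\wedge\dots\wedge dy_r$. Since $Du$ has rank at most $r$ almost everywhere, (F1) gives $d(u^*\omega)=0$.

The $dw_j\wedge da_1\wedge\dots\wedge da_r$ component of this identity says that the $w_j$-derivative of the integrand above is a divergence in $a$. The field in that divergence vanishes near $|a|=\delta$, because $u^*\omega$ does. So $\lambda_w(\varphi)$ is almost everywhere constant in $w$. Using a countable dense family of test functions, we get one finite signed measure $\lambda$ with $\lambda_w=\lambda$ for almost every $|w|<\eta$.

For any such $w$, the measure $\lambda$ is concentrated on $u(B_\delta\times\{w\})$, which is null since $r<d$. Averaging over $w$ shows that $\lambda$ is also the pushforward under $u$ of a bounded density, so it is absolutely continuous. Thus $\lambda=0$.

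Now choose $\varphi$ equal, on the image of $u$, to a function $\varphi_0(y_1,\dots,y_r)$ with $\varphi_0\in C_c^\infty(B_\eta)$ and $\int\varphi_0=1$. By (F2), $\lambda(\varphi)=\pm1$, a contradiction. ∎

**Proof of Theorem 1:** Suppose every episode invariant is trivial, so that $z\sim_c z'$ always holds. Take any competitor and fix $z$. By Lemmas 1(b) and 3, the regular points have positive measure in every ball of $\hat C$. By Theorem 2(i), $\gamma(\cdot,\hat c)$ is constant for a dense set of $\hat c$, and hence for all $\hat c$ by continuity. The competitor is faithful by Lemma 1.

Conversely, a nontrivial invariant gives a triple with $z\not\sim_c z'$. For the competitor of Theorem 2(ii), $\gamma$ then depends on $z$, so that competitor is unfaithful. ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** A conserved quantity is constant on orbit closures. For each $c$ in the given dense set, $H(\cdot,c)$ therefore takes at most countably many values. Being continuous on the connected space $\mathbb R^m$, it is constant. Continuity in $c$ makes $H$ trivial, and Theorem 1 applies. ∎

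**Corollary 2.** For an independent context, $\operatorname{supp}\rho$ contains $\mathbb R^m\times\{z^*\}$ for some $z^*$. Every invariant then satisfies $H(z,c)=H(z^*,c)$ and is trivial.

An episode made of preceding windows is part of one longer trajectory. If the model is not identifiable with $k=0$, the unfaithful competitor of Theorem 2(ii) matches the law of that longer trajectory as well. ∎
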